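# Symmetric Inter-rater Differences in Place of Inter-rater Agreement: Classification under Shared Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement between annotators measures label noise when items are labelled repeatedly and errors are independent. A mistake that all annotators share, however, looks like a correct label. We study classification with $C\ge3$ classes when annotators may be arbitrarily dependent and may share an arbitrary, unknown, instance-dependent noise process. We assume that their transition matrices differ from one another by symmetric, instance-independent matrices, that items are assigned at random, and that one better-than-chance classifier is known.

In this model we: (i) give a rigidity condition under which a nearly best classifier in a class can be selected although no item is labelled twice, even if each annotator labels only two items, with a generalization bound computed from the sample; (ii) prove, for a fixed panel whose label patterns all have probability bounded away from zero, that the condition is necessary for such selection even if everyone labels every item, and that for finite classes our rate is optimal in the sample size and the degree of rigidity; and (iii) determine when the condition holds. Three annotators are never rigid. Four generic annotators are rigid when the class posteriors have full dimension. A generic panel of $4C-3$ annotators is rigid for every distribution whose posteriors do not all lie on one line through the uniform vector.

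## 1. Introduction

Guarantees for empirical risk minimization refer to the distribution that the training labels come from. With fallible annotators, they describe how well a classifier imitates the annotators. Loss correction [13, 17] turns them into guarantees about the true labels when the noise transition matrix is known, so the practical question is where that knowledge can come from.

Bucarelli et al. [2] gave an answer based on measurable statistics. If two conditionally independent annotators share a symmetric, diagonally dominant transition matrix $T$, their agreement matrix is $TDT$, where $D$ is the diagonal matrix of class probabilities. When $D$ is known and commutes with $T$, a matrix square root returns $T$. They ask for extensions to matrices that are not symmetric and that vary between annotators.

Agreement has a blind spot. Annotators who read the same guidelines or see the same misleading image can be wrong together, and their common errors raise their agreement.

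We use a different statistic. Subtracting one annotator's label distribution from another's cancels the noise they share, and does not require them to see the same items. In our model, what remains is the true class posterior multiplied by an unknown symmetric matrix. We show that a few such matrices are enough to undo the multiplication.

**Motivation and Contributions:** We ask whether guarantees on true accuracy are possible without repeated labels, independent errors, class-conditional noise or anchor points. Under Assumptions 1–3 below, we prove the following.

i- For *rigid* annotators, a spectral method produces soft labels that yield a nearly best classifier in any class of bounded complexity. The error bound depends only on observed quantities (Theorems 4.2 and 4.3).

ii- Under a positivity condition, a panel that is not rigid cannot even be used to rank two classifiers, however many items it labels jointly. The lower bound matches the upper bound in the sample size and the degree of rigidity (Theorem 4.4).

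iii- We find the number of annotators needed for generic rigidity, exactly for full-dimensional posteriors and to within two in general. We also relate rigidity to the connectivity of the graph of confusable classes (Section 4.5).

## 2. Related works

The results touch three topics: i) estimation from repeated labels, ii) learning without independent annotators, and iii) identification from heterogeneity.

**Repeated Labels.** Methods descending from Dawid and Skene [5] use joint labels of conditionally independent annotators [2, 9, 16], sometimes together with several populations of items [7, 8]. Egami and Shin [6] relax independence by conditioning on auxiliary variables. Our learner uses no joint labels.

**Dependent Annotators.** Learning with few labels per item is studied in [11, 19], and a model with common and individual confusions in [4]. The closest guarantees are those of Ibrahim, Nguyen and Fu [10], which need no conditional independence. They assume instance-independent noise. They also need near-anchor points and class specialists, or else posteriors or confusion matrices that are "sufficiently scattered" towards the boundary of the simplex. Nguyen, Ibrahim and Fu [14] allow instance-dependent noise on a sparse set of outliers.

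In our model, shared noise may affect every item, all annotators may be poor, and all posteriors may be close to uniform. In exchange we need symmetric differences, which [10, 14] do not.

**Heterogeneity and Rigidity.** Identifying an unknown mixing from variation across regimes is a classical idea in econometrics [18]. A special case of our condition is parallel rigidity [20], which also governs the recovery of camera locations from directions [15]. One proof uses a dimension count familiar from phase retrieval [1], and another uses the theorem of Caputo, Liggett and Richthammer [3]. To our knowledge, the connection with label noise is new.

## 3. Problem formulation

### 3.1. Notation

There are $C\ge3$ classes, and labels are identified with one-hot vectors $e_j$. We write $\mathbf 1$ for the all-ones vector, $\mathcal W=\mathbf 1^\perp\subset\mathbb R^C$, and $\Pi$ for the orthogonal projection onto $\mathcal W$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a family of matrices it is the root of the sum of their squared norms.

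Items $(x,y)$, with $x\in\mathbb R^d$, have class posterior $\eta(x)=\mathbb E[y\mid x]$. Put $u(x)=\Pi\eta(x)$. Let $\mathcal V$ be the smallest subspace containing $u(x)$ almost surely, let $k=\dim\mathcal V\le C-1$, and let the columns of $U\in\mathbb R^{C\times k}$ be an orthonormal basis of $\mathcal V$.

A classifier $h$ maps $x$ to a probability vector, which is one-hot if $h$ is deterministic. Its true accuracy is

$$\mathrm{acc}(h)=\mathbb E\langle h(x),y\rangle=\tfrac1C+\mathbb E\langle h(x),u(x)\rangle. \tag{1}$$

We assume $k\ge1$, since otherwise all classifiers are equally accurate.

### 3.2. Background

Annotator $a$ has transition matrix $T_a(x)_{ij}=\mathbb P(\tilde y_a=j\mid y=i,x)$. We write $\mathbb E_a$ for the average over annotators.

**Assumption 1.** *For all $a,b$, the difference $T_a(x)-T_b(x)$ is symmetric and does not depend on $x$.*

Equivalently, $T_a(x)=T_0(x)+E_a$, where $E_a$ is symmetric, $E_a\mathbf 1=0$ and $\mathbb E_aE_a=0$. The shared matrix $T_0(x)$ may be asymmetric, vary arbitrarily with $x$, and favour wrong labels. Annotator $a$'s label distribution at $x$ is

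$$p_a(x)=b(x)+E_au(x),\qquad b(x)=T_0(x)^T\eta(x). \tag{2}$$

**Assumption 2.** *Items are i.i.d. and are assigned to annotators independently of their features and true labels. Given the annotators, distinct labelled items are independent. Labels of the same item may be arbitrarily dependent.*

**Assumption 3.** *The learner knows one classifier $h_0$ with $\mathrm{acc}(h_0)>1/C$.*

Assumption 3 is used only to choose a sign, since (2) is unchanged when $u$ and all the $E_a$ are negated.

#### 3.2.1 Scenario I

A fixed panel of $H$ annotators labels $n$ items. Each annotator receives $n/H$ items, and no item is labelled twice.

#### 3.2.2 Scenario II

From a population, $n$ annotators are drawn independently. Each labels two items, and again no item is labelled twice. Here $\mathbb E_a$ is the population average.

#### 3.2.3 Objective

Given a class $\mathcal F$, we want $\hat h\in\mathcal F$ with small regret $\sup_{h\in\mathcal F}\mathrm{acc}(h)-\mathrm{acc}(\hat h)$. The class need not contain the Bayes classifier. Let $N(n)<\infty$ be the largest number of distinct restrictions of $\mathcal F_0=\mathcal F\cup\{h_0\}$ to $n$ points. For $\delta\in(0,1)$ put

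$$\epsilon=\frac{2+2\sqrt{2\ln N(n)}+\sqrt{2\ln(2/\delta)}}{\sqrt n}.$$

## 4. Main Results

We first derive the identity that replaces the agreement equation and turn it into soft labels. We then prove upper and lower bounds, and finally describe the panels to which they apply.

### 4.1. Reciprocity and rigidity

For a bounded vector-valued function $\psi$, let $J_\psi=\mathbb E[u(x)\psi(x)^T]$. This matrix involves the true labels, and $\operatorname{tr}J_h=\mathrm{acc}(h)-1/C$. In contrast, $P_{a,\psi}=\mathbb E[(p_a(x)-b(x))\psi(x)^T]$ involves only noisy labels, because $b=\mathbb E_ap_a$.

**Lemma 4.1 (Reciprocity).** *Under Assumption 1, for all $a$, $\phi$ and $\psi$,*

$$J_\phi^TP_{a,\psi}=P_{a,\phi}^TJ_\psi. \tag{3}$$

*Proof.* By (2), $P_{a,\psi}=E_aJ_\psi$. Both sides equal $J_\phi^TE_aJ_\psi$. □

Equation (3) contains neither $T_0$ nor $E_a$. With $\psi=\phi$ it is a linear system for $J_\phi$. With $\psi=h$ it then becomes a linear system for $J_h$. The next definition records when the solution is unique up to scale.

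**Definition.** A *motion* is a matrix $S\in\mathbb R^{C\times k}$ with columns in $\mathcal W$ such that $S^TE_aU$ is symmetric for (almost) all $a$. The annotators are *rigid* if every motion is a multiple of $U$. Their *stiffness* $\gamma\ge0$ is given by

$$\gamma^2=\min\big\{\mathbb E_a\|S^TE_aU-U^TE_aS\|^2:\ \mathbf 1^TS=0,\ \langle S,U\rangle=0,\ \|S\|=1\big\}.$$

Rigidity is equivalent to $\gamma>0$. It depends only on $\mathcal V$ and on the span of the differences $E_a-E_b$.

For example, let $C=3$ and $k=2$. Compare a baseline annotator with three others, each of whom swaps one pair $\{i,j\}$ with an extra unknown probability $\theta_{ij}>0$. The differences reveal the three functions $\theta_{ij}(\eta_i-\eta_j)$. The only linear relation among $\eta_1-\eta_2$, $\eta_2-\eta_3$ and $\eta_3-\eta_1$ is that they sum to zero. This fixes the ratios of the $\theta_{ij}$, and hence fixes $u$ up to scale.

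### 4.2. Learning from noisy labels

Choose a feature map $\phi:\mathbb R^d\to\mathbb R^r$ with $\|\phi\|\le1$ and $2\le r\le\infty$, where $\mathbb R^\infty$ means $\ell^2$. Write $J=J_\phi$, and let $\sigma$ be its $k$-th singular value.

The feature map of a Gaussian kernel always gives $\sigma>0$. Indeed, if $v\in\mathcal V$ and $v^TJ=0$, then the signed measure $\langle v,u\rangle\,d\mathbb P$ has zero Gaussian convolution. It therefore vanishes, and $v=0$.

Example $(x_t,\tilde y_t)$, labelled by annotator $a_t$, receives a *descriptor* $z_t$ of that annotator.

- In Scenario I, $z_t=e_{a_t}-\mathbf 1/H\in\mathbb R^H$.
- In Scenario II, let $(x_t',\tilde y_t')$ be the annotator's other item and $W_t'=\Pi\tilde y_t'\phi(x_t')^T$. Then $z_t=W_t'-\frac1n\sum_{l}W_l'$, read as a vector.

Any other descriptors may be used if they are independent of the $n$ examples given the annotators, and satisfy $\sum_tz_t=0$ and $\frac1n\sum_t\|z_t\|^2\le1$.

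The learner has four steps.

1. For each descriptor coordinate $s$, compute
$$\hat P_s=\frac1n\sum_tz_{t,s}\,\Pi\tilde y_t\,\phi(x_t)^T,\qquad\text{and put}\quad \hat A=\sum_s\hat P_s\hat P_s^T.$$
2. On $C\times r$ matrices with columns in $\mathcal W$, define $\hat{\mathcal L}X=(X^T\hat P_s-\hat P_s^TX)_s$. Let $\hat X$ minimize $\|\hat{\mathcal L}X\|$ over unit $X$. Let $\hat\gamma$ be the minimum over unit $X\perp\hat X$.
3. With the inverse taken on $\mathcal W$, form signed soft labels and scores
$$\hat y_t=\hat A^{-1}\Big(\sum_sz_{t,s}\hat P_s\Big)\hat X^T\tilde y_t,\qquad \mathrm{sc}(h)=\frac1n\sum_t\langle\hat y_t,h(x_t)\rangle. \tag{4}$$
4. Negate $\hat X$ if necessary so that $\mathrm{sc}(h_0)\ge0$. Return a maximizer $\hat h$ of $\mathrm{sc}$ over $\mathcal F$.

Steps 1–3 are linear algebra of polynomial size. This includes $r=\infty$, because $\|\hat{\mathcal L}X\|^2=2\operatorname{tr}(X^T\hat AX)$ when the rows of $X$ are orthogonal to all the $\phi(x_t)$. Step 4 is cost-sensitive empirical risk minimization.

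### 4.3. Generalization bounds

Define $\hat Q_s(h)$ as $\hat P_s$ with $h$ in place of $\phi$, and put

$$\hat\rho=\max_{h\in\mathcal F_0}\ \inf_{G\in\mathbb R^{r\times C}}\Big(\|G\|+\frac{\|(\hat Q_s(h)-\hat P_sG)_s\|}{\hat\gamma}\Big).$$

Taking $G=0$ gives the simpler bound $\hat\rho\le1/\hat\gamma$.

**Theorem 4.2.** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. If $\hat\gamma>0$, then $\hat A$ is invertible on $\mathcal W$ and there is $c\in[-1,1]$ such that*

$$\sup_{h\in\mathcal F_0}\Big|\mathrm{acc}(h)-\frac1C-c\cdot\mathrm{sc}(h)\Big|\le B:=\frac{4\sqrt C\,(1+\hat\rho)}{\hat\gamma}\,\epsilon. \tag{5}$$

*If also $\mathrm{acc}(h_0)>1/C+B$, then $\hat h$ has regret at most $2B$.*

*Proof.* See Appendix B.1. □

The quantity $B$ is a function of the sample. The theorem does not assume rigidity, since $\hat\gamma$ measures it.

**Remark 1.** The bound degrades continuously when Assumption 1 fails. Suppose (2) has an extra term $\zeta_t(x)$ for example $t$. Then Theorem 4.2 holds with $\epsilon$ replaced by $\epsilon+\xi$, where $\xi=\mathbb E_x\|\frac1n\sum_t\zeta_t(x)z_t^T\|$. Only violations correlated with the descriptors matter.

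**Theorem 4.3.** *Let Assumptions 1–3 hold, let the annotators be rigid, and let $\sigma>0$. Put*

$$B_0=\frac{20\sqrt{CH}}{\sigma^3\gamma}\,\epsilon\quad\text{in Scenario I},\qquad B_0=\frac{40\,C^{3/2}}{\sigma^5\gamma^2}\,\epsilon\quad\text{in Scenario II}.$$

*If $\mathrm{acc}(h_0)>1/C+B_0$, then with probability at least $1-3\delta$ the regret of $\hat h$ is at most $2B_0$.*

*Proof.* See Appendix B.2. □

Neither bound depends on the shared noise $T_0$. With the Gaussian kernel, one learner attains the rate $\sqrt{\ln N(n)/n}$ on every rigid problem, with a problem-dependent constant.

### 4.4. Necessity of rigidity

The lower bound gives the learner all $H$ labels of every item, and hence every agreement statistic. It holds around each problem that meets a positivity condition.

**Theorem 4.4.** *Consider any problem with $H$ annotators satisfying Assumptions 1 and 3. Suppose that, given $(x,y)$, each of the $C^H$ label vectors has probability at least $\beta C^{-H}$, where $\beta>0$. Let $\lambda_0$ be the smallest eigenvalue of $\mathbb E[uu^T]$ on $\mathcal V$.*

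*For every $n$ there are a second problem, satisfying the same two assumptions with the same $h_0$, and a class $\mathcal F$ of two randomized classifiers, with the following property. Every learner that sees $n$ fully labelled items and returns a member of $\mathcal F$ has, on one of the two problems, expected regret at least*

$$c_0\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}.$$

*Here $c_0>0$ depends only on $C,H,\beta,\lambda_0$ and $\mathrm{acc}(h_0)$. If $\gamma=0$, the two problems generate identically distributed data.*

*Proof.* See Appendix B.3. □

Thus, under positivity, a panel allows consistent selection from every finite class exactly when it is rigid. In Scenario I the dependence $1/(\gamma\sqrt n)$ is optimal.

### 4.5. Which panels are rigid

"Almost every panel" refers to Lebesgue measure on the differences $E_a-E_1$, $a=2,\dots,H$. Rigidity is invariant under scaling, so the differences may be arbitrarily small.

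**Theorem 4.5.**

*(a) If $(H-1)\binom k2<k(C-1)-1$, no panel is rigid. This includes all cases with $H\le3$ or $k=1$.*

*(b) Fix $\mathcal V$ with $k\ge2$. If $H\ge4+2\lceil\frac{C-1-k}{k-1}\rceil$, almost every panel is rigid.*

*(c) If $H\ge4C-3$, almost every panel is rigid simultaneously for all $\mathcal V$ with $k\ge2$.*

*Proof.* See Appendix B.4. □

By (a), rigidity requires $H>3+2\frac{C-1-k}{k-1}$. So (b) is within two of the true threshold, and for $k=C-1$ the threshold is exactly four.

Annotators may differ on only a few pairs of classes. Let $\Gamma$ be a graph on the classes. For an edge $e=\{i,j\}$ put $d_e=e_i-e_j$ and $L_e=d_ed_e^T$, and let $\mathcal E_\Gamma$ be the span of the $L_e$.

Regard the rows $U_i$ as points of $\mathbb R^k$. The matrix $S^TL_eU$ is symmetric exactly when $S_i-S_j$ and $U_i-U_j$ are linearly dependent. When the differences span $\mathcal E_\Gamma$, motions are therefore the parallel redrawings of $\Gamma$ [20].

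**Theorem 4.6.** *Let $k=C-1$.*

*(a) If $\Gamma$ is 2-connected, almost every panel of four with differences in $\mathcal E_\Gamma$ is rigid. Otherwise no such panel of any size is rigid.*

*(b) Let $\Gamma$ be connected, and let three annotators have symmetric, instance-independent matrices $T_a=I-\sum_{e\in\Gamma}\theta_{a,e}L_e$. For almost all rates $\theta_{a,e}$, they form a rigid panel together with a fourth annotator who answers uniformly at random.*

*Proof.* See Appendix B.5. □

The learner can simulate the fourth annotator. In the heterogeneous version of the model of [2], with $k=C-1$, three generic annotators thus suffice without overlap, independence or knowledge of $D$. Under positivity, two do not (Appendix B.3).

For a natural population model, the stiffness is controlled by the algebraic connectivity of the graph, with no loss in $C$.

**Proposition 4.7.** *Let $k=C-1$ and $E_a=\alpha_a\Pi+\sum_e\theta_{a,e}L_e$. Suppose the coefficients are centred and pairwise uncorrelated, with variances $v_0>0$ for $\alpha_a$ and $v_e$ for $\theta_{a,e}$. Let $\lambda_2$ and $\lambda_{\max}>0$ be the second smallest and the largest eigenvalues of $\sum_ev_eL_e$. Then*

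$$\frac{2v_0}{v_0+2\lambda_{\max}}\,\lambda_2\le\gamma^2\le8\lambda_2.$$

*Proof.* See Appendix B.6. □

## 5. Known class distribution

If $\nu=\mathbb E[y]$ is known, as in [2], the eigenvector step can be skipped. Take $\phi\equiv1$, so that $J=\Pi\nu$, and use $J$ in place of $\hat X$ in (4).

**Corollary 5.1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, if $\hat A$ is invertible on $\mathcal W$ then*

$$\sup_{h\in\mathcal F}\Big|\mathrm{acc}(h)-\frac1C-\mathrm{sc}(h)\Big|\le2\epsilon\sqrt{\operatorname{tr}\hat A^{-1}}.$$

*Proof.* See Appendix B.1. □

This estimates the true accuracy itself, without rigidity or $h_0$. In Scenario I, $\hat A$ converges to $H^{-2}\sum_aE_a\nu\nu^TE_a$. The limit is invertible on $\mathcal W$ exactly when the annotators' label frequencies affinely span the simplex. For non-uniform $\nu$ the map $E\mapsto E\nu$ is onto $\mathcal W$, so this holds for almost every panel with $H\ge C$.

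## 6. Concluding remarks

When annotators differ by symmetric matrices, their differences can remove noise that their agreement cannot detect. One linear condition decides whether classifiers can be ranked by true accuracy. The condition can be measured from singly labelled data, and under positivity repeated labels do not compensate for its failure.

**Limitations.** Identical annotators have $\gamma=0$, so these results complement those of [2]. Items must be assigned at random, and shared noise must enter equally for all annotators, up to the error in Remark 1. The lower bound concerns learners that return a member of the class, apart from the extension in Appendix B.3. We do not claim optimality in $C$, $H$ or $\sigma$, or in $\gamma$ for Scenario II. We report no experiments.

## References

[1] R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20, 2006.

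[2] M. S. Bucarelli, L. Cassano, F. Siciliano, A. Mantrach, and F. Silvestri. Leveraging inter-rater agreement for classification in the presence of noisy labels. In *CVPR*, 2023.

[3] P. Caputo, T. M. Liggett, and T. Richthammer. Proof of Aldous' spectral gap conjecture. *Journal of the AMS*, 23, 2010.

[4] Z. Chu, J. Ma, and H. Wang. Learning from crowds by modeling common confusions. In *AAAI*, 2021.

[5] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.

[6] N. Egami and S. Shin. Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294, 2026.

[7] K. Hanada and F. Futami. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543, 2026.

[8] S. L. Hui and S. D. Walter. Estimating the error rates of diagnostic tests. *Biometrics*, 36, 1980.

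[9] S. Ibrahim, X. Fu, N. Kargas, and K. Huang. Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms. In *NeurIPS*, 2019.

[10] S. Ibrahim, T. Nguyen, and X. Fu. Deep learning from crowdsourced labels: Coupled cross-entropy minimization, identifiability, and regularization. In *ICLR*, 2023.

[11] A. Khetan, Z. C. Lipton, and A. Anandkumar. Learning from noisy singly-labeled data. In *ICLR*, 2018.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[13] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NeurIPS*, 2013.

[14] T. Nguyen, S. Ibrahim, and X. Fu. Noisy label learning with instance-dependent outliers: Identifiability via crowd wisdom. In *NeurIPS*, 2024.

[15] O. Özyeşil and A. Singer. Robust camera location estimation by convex programming. In *CVPR*, 2015.

[16] F. Parisi, F. Strino, B. Nadler, and Y. Kluger. Ranking and combining multiple predictors without labeled data. *PNAS*, 111, 2014.

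[17] G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*, 2017.

[18] R. Rigobon. Identification through heteroskedasticity. *Review of Economics and Statistics*, 85, 2003.

[19] R. Tanno, A. Saeedi, S. Sankaranarayanan, D. C. Alexander, and N. Silberman. Learning from noisy labels by regularized estimation of annotator confusion. In *CVPR*, 2019.

[20] W. Whiteley. Some matroids from discrete applied geometry. In *Matroid Theory*, Contemporary Mathematics 197, 1996.

# Supplementary Materials

## A. On the hypothesis of symmetry

Suppose every annotator, with the same probability $\alpha$, follows a common source such as a machine pre-annotation, and otherwise uses a personal symmetric matrix. Then Assumption 1 holds, whatever the source does.

Symmetry makes (3) linear for every $k$. For identification alone, known sparsity can replace it.

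**Proposition A.1.** *Let $\mathcal N_1,\dots,\mathcal N_C$ be known sets of at least two labels, none contained in another. Let $\mathcal M$ be the space of matrices whose $i$-th row sums to zero and is supported on $\mathcal N_i$. Suppose $T_a(x)=T_0(x)+E_a$ for a finite panel, the centred matrices $E_a$ span $\mathcal M$, and the support of $\eta(x)$ spans $\mathbb R^C$. Then the functions $p_a$ determine $\eta$ among all problems with differences in $\mathcal M$.*

*Proof.* Suppose $E_a'^T\eta'=E_a^T\eta$ for all $a$, with $E_a'\in\mathcal M$. The $E_a^T$ have no common kernel, so the stacked vectors $(E_a^T\eta(x))_a$ span $C$ dimensions. Hence the stacked $E_a'^T$ are injective and $\eta'=R\eta$ for an invertible $R$. Moreover $\mathbf 1^TR=\mathbf 1^T$ and $E_a'=R^{-T}E_a$, so $R^{-T}\mathcal M\subseteq\mathcal M$.

Apply this to $e_iv^T$, where $v$ sums to zero and has support exactly $\mathcal N_i$. Row $l$ of the result is $(R^{-T})_{li}v^T$, which must vanish for $l\ne i$. So $R$ is diagonal, and $\mathbf 1^TR=\mathbf 1^T$ gives $R=I$. □

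## B. Proofs

### B.1. Proof of Theorem 4.2 and Corollary 5.1

Condition on the annotators and descriptors. The matrices $F_s=\frac1n\sum_tz_{t,s}E_{a_t}$ are symmetric. Since $\sum_tz_t=0$, the term $b$ in (2) cancels, and

$$P_s:=\mathbb E\hat P_s=F_sJ,\qquad Q_s(h):=\mathbb E\hat Q_s(h)=F_sJ_h.$$

Also $\|J\|\le1$ and $\|J_h\|\le1$.

*Concentration.* We use the bounded differences inequality [12]. If changing the $t$-th of several independent arguments changes $f$ by at most $c_t$, then $f-\mathbb Ef$ is sub-Gaussian with variance proxy $\sum_tc_t^2/4$. Below, $c_t=2\|z_t\|/n$, so the proxy is at most $1/n$.

The summands $Z_t(h)=z_t\otimes\Pi\tilde y_th(x_t)^T$ have norm at most $\|z_t\|$. Given the data, the norm of $\frac1n\sum_t\pm Z_t(h)$, with independent random signs, has mean at most $n^{-1/2}$ and variance proxy at most $1/n$. Symmetrization and the sub-Gaussian maximal inequality give

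$$\mathbb E\sup_h\|\hat Q(h)-Q(h)\|\le2\big(1+\sqrt{2\ln N(n)}\big)/\sqrt n.$$

Similarly $\mathbb E\|\hat P-P\|\le n^{-1/2}$. Applying bounded differences to both quantities, with probability at least $1-\delta$,

$$\|\hat P-P\|\le\epsilon,\qquad\sup_{h\in\mathcal F_0}\|\hat Q(h)-Q(h)\|\le\epsilon. \tag{6}$$

The rest of the proof uses only (6). In Remark 1 the expectations move by at most $\xi$, so (6) holds with $\epsilon+\xi$.

*The matrix $\hat A$.* Given a unit $w\in\mathcal W$, choose a unit $v\in\mathbb R^r$ with $wv^T\perp\hat X$, which is possible because $r\ge2$. Since $\|vq^T-qv^T\|^2\le2\|q\|^2$ for every $q$,

$$\hat\gamma^2\le\|\hat{\mathcal L}(wv^T)\|^2\le2w^T\hat Aw. \tag{7}$$

Hence $\hat A$ is invertible on $\mathcal W$ and $\operatorname{tr}\hat A^{-1}\le2(C-1)/\hat\gamma^2$.

*The eigenvector.* Each $J^TP_s$ is symmetric, so $\|\hat{\mathcal L}J\|\le2\epsilon$. Write $J=c\hat X+\Delta$ with $\Delta\perp\hat X$. As $\hat X$ is an eigenvector of $\hat{\mathcal L}^*\hat{\mathcal L}$, the images $\hat{\mathcal L}\hat X$ and $\hat{\mathcal L}\Delta$ are orthogonal. Therefore

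$$\|\hat{\mathcal L}\Delta\|\le2\epsilon,\qquad\|\Delta\|\le2\epsilon/\hat\gamma.$$

*The scores.* We have $\mathrm{sc}(h)=\operatorname{tr}\hat J_h$, where $\hat J_h=\hat A^{-1}\sum_s\hat P_s\hat X^T\hat Q_s(h)$. Fix $h$ and $G$. Use reciprocity, $J^TQ_s=P_s^TJ_h$, together with $\Delta^T\hat P_s=\hat P_s^T\Delta+(\hat{\mathcal L}\Delta)_s$. This gives

$$c\hat J_h-J_h=-\Delta G+\hat A^{-1}\sum_s\hat P_sR_s,$$

$$R_s=J^T(\hat Q_s-Q_s)-(\hat P_s-P_s)^TJ_h-(\hat{\mathcal L}\Delta)_sG-\Delta^T(\hat Q_s-\hat P_sG).$$

Thus $\|R\|\le2\epsilon(1+\|G\|+\|\hat Q-\hat PG\|/\hat\gamma)$. Since $\sum_s\|\hat A^{-1}\hat P_s\|^2=\operatorname{tr}\hat A^{-1}$, Cauchy–Schwarz yields

$$|c\cdot\mathrm{sc}(h)-\operatorname{tr}J_h|\le\|\Delta\|\|G\|+\sqrt{\operatorname{tr}\hat A^{-1}}\,\|R\|.$$

Taking the infimum over $G$ bounds the right side by $\frac{2\epsilon}{\hat\gamma}\big(1+\sqrt{2(C-1)}\big)(1+\hat\rho)\le B$. This proves (5).

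If $\mathrm{acc}(h_0)>1/C+B$, then $c\cdot\mathrm{sc}(h_0)>0$, so $c>0$ after Step 4. A maximizer of the score then has regret at most $2B$.

For Corollary 5.1, the same identity holds with $c=1$, $\Delta=0$ and $G=0$, and then $\|R\|\le2\epsilon$. □

### B.2. Proof of Theorem 4.3

Fix a unit $X\perp J$ with columns in $\mathcal W$, and put $\ell_a=X^TE_aJ-J^TE_aX$. We first show that

$$\mathbb E_a\|\ell_a\|^2\ge\sigma^4\gamma^2. \tag{8}$$

Rigidity forces $k\ge2$, so the argument for (7) gives $\mathbb E_a[E_aUU^TE_a]\succeq\frac{\gamma^2}2\Pi$. Write $J=UR$, where $R$ has $k$ singular values, all in $[\sigma,1]$. Write $X=SR+X_2$ with $X_2R^T=0$. Then

$$\ell_a=R^T(S^TE_aU-U^TE_aS)R+X_2^TE_aUR-R^TU^TE_aX_2,$$

and the three terms are mutually orthogonal. Since $SR\perp J$, the first has mean squared norm at least

$$\sigma^4\gamma^2\min_c\|S-cU\|^2\ge\sigma^4\gamma^2\min_c\|SR-cJ\|^2=\sigma^4\gamma^2\|SR\|^2.$$

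The other two together contribute at least $\sigma^2\gamma^2\|X_2\|^2$. This proves (8).

*Scenario I.* Here $F_s=E_s/H$. By (6) and (8), $\|\hat{\mathcal L}X\|\ge\gamma_0-2\epsilon$, where $\gamma_0=\sigma^2\gamma/\sqrt H$.

*Scenario II.* Put $W_t=\Pi\tilde y_t\phi(x_t)^T$, and denote sample averages by bars. Then $\hat P=\overline{W'\otimes W}-\overline{W'}\otimes\overline W$. Each of these three averages of i.i.d. vectors of norm at most one is within $\epsilon$ of its mean with probability at least $1-\delta/2$. The two items are independent given the annotator, so on these events

$$\big\|\hat P-\mathbb E_a[E_aJ\otimes E_aJ]\big\|\le3\epsilon.$$

Hence $\|\hat{\mathcal L}X\|\ge\|\mathbb E_a[E_aJ\otimes\ell_a]\|-6\epsilon$. The map $Y\mapsto X^TY-Y^TX$ has norm at most 2. Also $\mathbb E_a[\ell_a\otimes\ell_a]$ is positive semidefinite of rank at most $C^2$, since $\ell_a$ is linear in $E_a$. Therefore

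$$2\|\mathbb E_a[E_aJ\otimes\ell_a]\|\ge\|\mathbb E_a[\ell_a\otimes\ell_a]\|\ge\mathbb E_a\|\ell_a\|^2/C.$$

So $\|\hat{\mathcal L}X\|\ge\gamma_0-6\epsilon$, where now $\gamma_0=\sigma^4\gamma^2/(2C)$.

*Conclusion.* In both scenarios the estimate holds for every unit $X\perp J$, so the min–max principle gives $\hat\gamma\ge\gamma_0-6\epsilon$. We have $B_0=20\sqrt C\epsilon/(\sigma\gamma_0)$, and the hypothesis on $h_0$ implies $B_0<1$. Thus $\epsilon\le\gamma_0/12$ and $\hat\gamma\ge\gamma_0/2$.

The columns of $J_h$ lie in $\mathcal V$, which is the range of $J$. With $J^+$ the pseudoinverse, $G=J^+J_h$ satisfies $JG=J_h$ and $\|G\|\le1/\sigma$. By (6), $\|\hat Q-\hat PG\|\le\epsilon(1+1/\sigma)$. Hence $1+\hat\rho\le\frac76(1+1/\sigma)\le7/(3\sigma)$, and $B\le B_0$. Theorem 4.2 finishes the proof. □

### B.3. Proof of Theorem 4.4

Let $S$ attain the minimum defining $\gamma$, and let $w(x)=U^Tu(x)$. Fix $0<\tau\le1/(2C+2)$. Constants in $O(\tau)$ depend only on $C$ and $H$.

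*The second posterior.* Put

$$U'=(1-C\tau)U+\tau S,\qquad u'=U'w,\qquad \eta'=\mathbf 1/C+u'.$$

Then $\eta'=(1-C\tau)\eta+\tau(\mathbf 1+Sw)$ is a probability vector. Accuracies change by at most $(C+1)\tau$, so $h_0$ remains better than chance for small $\tau$. The pseudoinverse $V$ of $U'$ has operator norm at most 2 and satisfies $VU'=I$ and $V\mathbf 1=0$.

*The second annotators.* Let $Y_a=E_a(U-U')$, and split $U'^TY_a=\Sigma_a+N_a$ into symmetric and skew parts. Then $N_a=\frac\tau2(S^TE_aU-U^TE_aS)$. Define

$$D_a=Y_aV+V^TY_a^T-V^T\Sigma_aV,\qquad E_a'=E_a+D_a.$$

The matrix $D_a$ is symmetric, annihilates $\mathbf 1$, and has norm $O(\tau)$. Moreover $D_aU'=Y_a-V^TN_a$. Consequently

$$E_a'u'=E_au+\delta_a,\qquad\delta_a=-V^TN_aw\in\mathcal W,\qquad\sum_a\|\delta_a\|^2\le H\tau^2\gamma^2. \tag{9}$$

*The joint labels.* Fix $x$. Let $K_i$ be the law of the label vector given $y=i$, and let $q=\sum_i\eta_iK_i$. For $v\in\mathcal W$ define the signed measure $v^{[a]}(j_1,\dots,j_H)=C^{1-H}v_{j_a}$. Its $a$-th marginal is $v$ and its other marginals vanish. Put

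$$K_i''=K_i+\sum_a(D_ae_i)^{[a]},\qquad q'=q+\sum_a\delta_a^{[a]},\qquad K_i'=K_i''+\Big(q'-\sum_l\eta_l'K_l''\Big).$$

Each $K_i'$ has mass one and differs from $K_i$ by $O(\tau)$. By positivity it is a probability law for small $\tau$. Clearly $\sum_i\eta_i'K_i'=q'$.

By (2) and (9), the $a$-th marginal of the bracket is $T_0^T(\eta-\eta')$, which does not depend on $a$. The new transition matrices are therefore $T_0'(x)+E_a'$, where

$$T_0'=T_0+\mathbf 1(\eta-\eta')^TT_0. \tag{10}$$

So the second problem satisfies Assumption 1.

The functions $\delta_a^{[a]}$ are mutually orthogonal and $q\ge\beta C^{-H}$. Hence

$$\mathrm{KL}(q'\|q)\le\chi^2(q'\|q)\le\frac C\beta\sum_a\|\delta_a\|^2\le\frac{CH\tau^2\gamma^2}\beta.$$

Choose $\tau=c_1\min\{1,1/(\gamma\sqrt n)\}$ with $c_1$ small enough. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. They coincide if $\gamma=0$.

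*The two classifiers.* Let $f=(S-\mu U)w$, with $\mu$ chosen so that $\mathbb E\langle f,u\rangle=0$. Since $\|Sw\|\le\|w\|$, we have $|\mu|\le1$ and $\|f\|\le2$. Also $\mathbb E\|f\|^2\ge\lambda_0\|S-\mu U\|^2\ge\lambda_0$, and $u'=(1-C\tau+\mu\tau)u+\tau f$.

Put $g=f-\frac{\tau\lambda_0}2u$, so that $\|g\|\le3$. Using $\lambda_0\le\mathbb E\|u\|^2\le1$, we get

$$\mathbb E\langle g,u\rangle\le-\tau\lambda_0^2/2,\qquad\mathbb E\langle g,u'\rangle\ge\tau\lambda_0/2.$$

By (1), the two problems rank $h_\pm=\mathbf 1/C\pm g/(3C)$ in opposite orders, each by at least $\tau\lambda_0^2/(3C)$. Any learner chooses the worse classifier with probability at least $1/4$ on one of them. □

*Extension to two symmetric annotators.* Suppose two annotators have symmetric, instance-independent matrices. Take $T_0=\mathbf 1\mathbf 1^T/C$ and $E_a=T_a-T_0$. The count in Theorem 4.5(a) gives a nontrivial motion for $E_1,E_2$. The construction above, which does not use centring, then yields identical data, and (10) gives $T_0'=T_0$. So the impossibility holds within this smaller model.

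*Extension to the Bayes classifier.* Suppose $\gamma=0$, $k=C-1$, and the support of $\eta$ contains a neighbourhood of $\mathbf 1/C$ in the simplex. Then even the Bayes classifier is not identifiable.

To see this, note that $M=U'U^T$ is invertible and non-scalar on $\mathcal W$. Suppose $v$ and $Mv$ had the same largest coordinate whenever both are unique. By continuity, $(Mv)_i=(Mv)_j$ whenever $v_i=v_j$ exceeds the other coordinates. Every $e_i-e_j$ would then be an eigenvector of $M^T$, and $M$ would be scalar by the cycle argument of Appendix B.5. So the Bayes classifiers differ on an open cone of posteriors, which has positive probability.

### B.4. Proof of Theorem 4.5

Write $m=C-1$.

(a) Motions solve $(H-1)\binom k2$ linear equations in $km$ unknowns, so under the stated inequality they form a space of dimension at least two. For $H\le3$ the dimension is at least $k(m-k+1)\ge m\ge2$. For $k=1$ there are no equations.

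(b) Non-rigidity is the vanishing of certain minors, which are polynomials in the differences. It therefore suffices to exhibit one rigid panel.

Extend $U$ to an orthonormal basis of $\mathcal W$. In this basis write $S=\binom{S_1}{S_2}$ and, for a difference $E$, write $EU=\binom FG$. Here $F$ is any symmetric $k\times k$ matrix and $G$ is any $(m-k)\times k$ matrix. The condition is that $S_1^TF+S_2^TG$ be symmetric.

Take three differences with $G=0$, and with $F$ equal to the identity, a diagonal matrix with distinct entries, and the all-ones matrix. They force $S_1$ to be, in turn, symmetric, diagonal and scalar.

Split the rows of $S_2$ into $\lceil(m-k)/(k-1)\rceil$ groups of at most $k-1$ rows. For a group with rows $v_1,\dots,v_l$, take two differences with $F=0$ and with $G$ zero outside the group. Within the group, the first has rows $e_1,\dots,e_l$ and the second has rows $e_2,\dots,e_{l+1}$. For $i,j\le l$ and $p>l$, they give

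$$v_j(i)=v_i(j),\quad v_j(p)=0;\qquad v_j(1)=0,\quad v_j(i+1)=v_i(j+1).$$

If $v_j(i)=0$ for all $j$, the first pair of equations gives $v_i=0$. The second pair then gives $v_j(i+1)=0$ for all $j$. Induction from $i=1$ shows that the group vanishes. Hence $S$ is a multiple of $U$.

(c) Let $\mathcal Z$ consist of the unit-norm symmetric parts of matrices $sw^T-vs'^T$, with $s,s',v,w\in\mathcal W$. It is semialgebraic of dimension at most $4m-1$.

For each $Z\in\mathcal Z$, requiring all differences to be orthogonal to $Z$ imposes $H-1\ge4m$ independent linear conditions on the panel. The panels for which such a $Z$ exists thus form a semialgebraic set of positive codimension.

Take a panel outside this set and any $\mathcal V$ with $k\ge2$. View a motion as a map $S:\mathcal V\to\mathcal W$. For independent $v,w\in\mathcal V$, the symmetric part of $(Sv)w^T-v(Sw)^T$ is orthogonal to all differences, so it vanishes. Equivalently,

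$$\langle Sv,\cdot\rangle\langle w,\cdot\rangle=\langle v,\cdot\rangle\langle Sw,\cdot\rangle$$

as polynomials. By unique factorization, $Sv$ is a multiple of $v$. Every nonzero vector of $\mathcal V$ is thus an eigenvector, and $S$ is scalar. □

### B.5. Proof of Theorem 4.6

Since $k=C-1$, view motions as operators on $\mathcal W$ satisfying $S^TE=ES$. For $E=L_e$ this says $S^Td_e=\mu_ed_e$ for some number $\mu_e$.

*Motions of the whole space.* The vectors $d_e$ along a cycle satisfy exactly one linear relation, and it involves all of them. So $\mu_e$ is constant on each cycle. In a 2-connected graph any two edges lie on a common cycle, and the $d_e$ span $\mathcal W$. Hence $\mathcal E=\mathcal E_\Gamma$ has only scalar motions.

If $\Gamma$ is not 2-connected, its vertices are covered by two sets of size at least two that share one vertex, with every edge inside one of the sets. Then $\mathcal W$ is the direct sum of the zero-sum vectors supported on each set. Taking $S^T$ to be the projection onto one summand along the other gives a non-scalar motion. This proves the negative part of (a).

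For (b), the differences from the random annotator are $\Pi-\sum_e\theta_{a,e}L_e$, so put $\mathcal E=\mathbb R\Pi+\mathcal E_\Gamma$. Its motions are symmetric, because $\Pi\in\mathcal E$. Adjacent edges have non-orthogonal vectors $d_e$, and hence equal eigenvalues $\mu_e$. Since $\Gamma$ is connected, all motions are scalar.

*Three elements suffice.* In either positive case, fix a spanning tree and use the basis of $\mathcal W$ dual to its edge vectors. Let $F_1=\sum L_e$ and $F_2=\sum w_eL_e$, summing over the tree, with distinct weights $w_e$. As bilinear forms, they have matrices $I$ and $\operatorname{diag}(w_e)$. Their common motions are diagonal.

A diagonal $S$ is a motion of $F$ exactly when $S_{ii}=S_{jj}$ whenever $F_{ij}\ne0$. Choose $F_3\in\mathcal E$ whose support in this basis is the union of the supports of all elements of $\mathcal E$. Then $F_1,F_2,F_3$ have the same motions as $\mathcal E$.

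As in Appendix B.4, the rigid triples therefore form the complement of a proper algebraic subset of $\mathcal E^3$. This proves (a). For (b), nonzero multiples of the matrices $\Pi-\sum_e\theta_eL_e$ are dense in $\mathcal E$, and scaling does not affect motions. So some choice of rates is rigid, and hence almost every choice is. □

### B.6. Proof of Proposition 4.7

We use [3, Theorem 1.1] in the following form. Let $\pi$ be a uniformly random permutation of the classes, and let $\tau_e$ be the transposition of the ends of $e$. Then every real function $f$ of $\pi$ satisfies

$$\tfrac12\sum_ev_e\,\mathbb E\big(f(\pi\tau_e)-f(\pi)\big)^2\ge\lambda_2\operatorname{Var}f(\pi).$$

View $S$ as a traceless operator on $\mathcal W$, and split it as $Y+Z$ with $Y$ symmetric and $Z$ skew. Then

$$\mathbb E_a\|S^TE_a-E_aS\|^2=4v_0\|Z\|^2+\sum_ev_e\|(YL_e-L_eY)-(ZL_e+L_eZ)\|^2.$$

Identifying permutations with matrices, we have $L_e=I-\tau_e$. Since $Y\mathbf 1=0$ and $\operatorname{tr}Y=0$, the matrix $\pi Y\pi^T$ has mean zero. Applying the cited inequality to its entries gives

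$$\sum_ev_e\|YL_e-L_eY\|^2\ge2\lambda_2\|Y\|^2.$$

Since $Zd_e\perp d_e$, we also have

$$\sum_ev_e\|ZL_e+L_eZ\|^2=4\sum_ev_e\|Zd_e\|^2\le4\lambda_{\max}\|Z\|^2.$$

Now use $\|p-q\|^2\ge\omega\|p\|^2-\frac\omega{1-\omega}\|q\|^2$ with $\omega=v_0/(v_0+2\lambda_{\max})$. The total is at least

$$2\omega\lambda_2\|Y\|^2+2v_0\|Z\|^2\ge2\omega\lambda_2\|S\|^2,$$

which is the lower bound.

For the upper bound, take $S=ww^T-\Pi/(C-1)$, where $w\in\mathcal W$ is a unit eigenvector for $\lambda_2$. Then $\|S\|^2\ge1/2$, and the total is at most $4\sum_ev_e\langle w,d_e\rangle^2=4\lambda_2$. □
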